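\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\est}{\widehat{\theta}}

\title{An Elementary Analysis of Input Perturbations\\ for Adaptive Control and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faradonbeh, Tewari, and Michailidis showed that a greedy linear-quadratic regulator with a decaying input perturbation has nearly square-root regret, uniformly in time, under heteroscedastic sub-Weibull noise. This paper gives a short proof of their theorem, under their standing assumption that the closed loop stays stable. All concentration estimates follow from one scalar inequality with a three-line proof. Matrix concentration, self-normalized martingales, and policy decomposition are not used. The regret bound is obtained in a slightly stronger form. The accompanying learning rate is obtained as stated when the tail exponent satisfies $\alpha\le1$. For $\alpha>1$, its stated dependence on the failure probability is shown to be false, and a sharp replacement is proved.
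\end{abstract}

\section{Introduction}

A controller that does not know the matrices of a linear system has to estimate them from the trajectory it is regulating. Its performance is measured by the regret, which is the cost paid in excess of that of the optimal controller. Optimistic regulators attain a regret of order $n^{1/2}$ in $n$ steps, up to logarithms~\cite{AS}. Faradonbeh, Tewari, and Michailidis~\cite[Theorem~3]{FTM} obtained this rate for a much cheaper rule: apply the feedback that is optimal for the least squares estimate, and add a small random signal to the input. Their guarantee is uniform in time, and allows the noise to be heavy-tailed and non-stationary.

The proof in~\cite{FTM} interpolates between the adaptive and the optimal policy through a chain of hybrid policies. It bounds the Gram matrix of the data by the matrix Azuma inequality, and it imports the self-normalized martingale bound of~\cite{APS} and a Lipschitz estimate for the optimal gain. Later analyses treat related algorithms under Gaussian or sub-Gaussian noise. Mania, Tu, and Recht~\cite{MTR} combine Riccati perturbation bounds with the analysis of Dean et al.~\cite{Dean}. Simchowitz and Foster~\cite{SF} add a two-scale study of least squares. Jedra and Proutiere~\cite{JP} control the Gram matrix through a self-normalized process. Lu and Mo~\cite{LM} combine the self-normalized bound with the block martingale small-ball method of~\cite{SMTJR}. The self-normalized bound remains the basic tool in recent work~\cite{VZL}. Several of these papers also track the dimension or design stabilizing safeguards, which we do not attempt.

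This study shows that the theorem of~\cite{FTM} needs none of this machinery. The theorem tolerates factors of $\log(n/\delta)$, where $\delta$ is the failure probability, so a union bound over polynomially many directions in the parameter space is free. Along one direction, the estimation error is a ratio of two scalar sums. A single inequality (Lemma~\ref{lem:basic}) bounds the numerator from above and the denominator from below. The same inequality bounds the only martingale in the regret. Beyond undergraduate analysis and probability, the proof quotes only the unique solvability of the Riccati equation.

The individual devices are known, and the contribution is the reduction to them. Lemma~\ref{lem:basic} is an exponential supermartingale bound in the manner of Freedman~\cite{Fr}, with a truncation for Weibull tails as in~\cite[Lemma~4.1]{Fan}. Offsetting a noise sum by a quadratic term comes from~\cite{LRS,ZT}. Lower tails from second and fourth moments appear in~\cite{Ol}, and excitation is extracted from the newest noise and perturbation in~\cite{Dean,JP,LM}. Completing the square in the cost is classical~\cite{As}, as is applying the implicit function theorem to the Riccati equation~\cite{De}.

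Section~\ref{sec:problem} describes the model. Section~\ref{sec:general} states a regret bound and an identification bound for general feedback gains. Section~\ref{sec:greedy} applies them to the greedy regulator, and compares the outcome with the statement in~\cite{FTM}. The proofs are in the appendix.

We write $A'$ for the transpose, and $\vee,\wedge$ for the maximum and the minimum. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, so our error bounds also hold in operator norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, the costs, the noise parameters, the design of the algorithm, and the number $\kappa$ below, but never on time or on $\delta$.

\section{Problem Formulation}\label{sec:problem}

The state $x(t)\in\R^p$ and the input $u(t)\in\R^r$ obey
\[
x(t+1)=A_0x(t)+B_0u(t)+w(t+1)=\theta_0z(t)+w(t+1),
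\]
where $x(0)$ is fixed, $z(t)=[x(t)',u(t)']'$, and $\theta_0=[A_0,B_0]\in\R^{p\times q}$ is unknown, with $q=p+r$. The cost at time $t$ is $c_t=x(t)'Qx(t)+u(t)'Ru(t)$, for known positive definite $Q,R$. The next two assumptions are those of~\cite{FTM}.

\begin{assumption}
The parameter $\theta_0$ is stabilizable: $A_0+B_0L$ has spectral radius less than one for some $L$.
\end{assumption}

\begin{assumption}\label{as:noise}
The vectors $w(t)$ are independent and centered. There are $\alpha,\beta,\tilde\beta,\sigma_0>0$ such that, for all $t,n\ge1$ and $y>0$,
\[
\PP(\|w(t)\|>y)\le\tilde\beta e^{-y^\alpha/\beta},\qquad
\sum_{i=1}^n\lambda_{\min}\big(\E[w(i)w(i)']\big)\ge\sigma_0n .
\]
\end{assumption}

Bounded noise is included by reading $1/\alpha=0$. For $\theta=[A,B]$, let
\[
\Psi_\theta(K)=Q+A'KA-A'KB(B'KB+R)^{-1}B'KA .
\]
If $\theta$ is stabilizable, then $K=\Psi_\theta(K)$ has exactly one positive semidefinite solution $K(\theta)$~\cite{Ku}. For any positive semidefinite $K$, put $M=B'KB+R$ and $L=-M^{-1}B'KA$. Expanding both sides shows that
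\begin{equation}\label{eq:square}
x'Qx+u'Ru+(Ax+Bu)'K(Ax+Bu)=x'\Psi_\theta(K)x+(u-Lx)'M(u-Lx).
\end{equation}
Let $L(\theta)$ be the gain $L$ that belongs to $K=K(\theta)$. Write $K_\star,M_\star,L_\star$ for these matrices at $\theta_0$, and let $D_\star=A_0+B_0L_\star$. Taking $u=Lx$ in~\eqref{eq:square} gives
\begin{equation}\label{eq:lyap}
K(\theta)=Q+L'RL+(A+BL)'K(\theta)(A+BL),\qquad L=L(\theta).
\end{equation}
Hence $K_\star$ is positive definite, and $D_\star$ is a strict contraction in the norm $\|K_\star^{1/2}x\|$.

We consider policies of the form
\begin{equation}\label{eq:policy}
u(t)=L_tx(t)+v(t).
\end{equation}
The perturbations $v(t)$ are centered, uniformly bounded, and independent of each other and of the noise. The gain $L_t$ is measurable with respect to $\F_t=\sigma(w(1),\dots,w(t),v(0),\dots,v(t))$. Let $x^\star(t)$ and $c^\star_t$ be the state and the cost under the optimal feedback $u=L_\star x$, with the same initial state and the same noise. The regret is $\Reg_n=\sum_{t<n}(c_t-c_t^\star)$. The least squares estimate $\est_n$ is the minimizer of $\sum_{t<n}\|x(t+1)-\theta z(t)\|^2$, taken to be the one of least norm if there are several.

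Section~4 of~\cite{FTM} assumes that the closed loop stays stable while the algorithm runs, and refers to a separate stabilization procedure. We make this hypothesis explicit.

\begin{definition}\label{def:stable}
Fix $\kappa<\infty$. The stability event $\St$ is the event that, for all $t\ge0$,
\[
\|L_t\|\le\kappa,\qquad \|x(t)\|\le\kappa\Big(1+\max_{1\le i\le t}\|w(i)\|\Big).
\]
A statement holds \emph{on an event $\mathcal E$ with failure probability $\delta$} if the probability that $\mathcal E$ occurs and the statement fails is at most $\delta$.
\end{definition}

Both conditions are used in the proof of~\cite[Theorem~3]{FTM}. The state bound is invoked there directly. The Lipschitz estimate applied there presupposes a bound on $K(\est)$, which bounds the gain by~\eqref{eq:lyap}. Under the standing assumption $\PP(\St)=1$, each of our conclusions holds with probability at least $1-\delta$.

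Throughout, $0<\delta\le1/e$, and
\[
\ell_n=\log(n/\delta),\qquad \lambda_n=n^{1/2}\log^2n,\qquad b=1\vee(1/\alpha).
\]

\begin{problem}[Regulation]
Bound $\Reg_n$ on $\St$, with failure probability $\delta$, for all $n$ past a threshold at once.
\end{problem}

\begin{problem}[Identification]
Do the same for $\|\est_n-\theta_0\|$.
\end{problem}

\section{General Perturbed Policies}\label{sec:general}

The two results of this section do not depend on how the gains are computed.

\subsection{Regret Bound}

Up to a term of square-root order, the regret is controlled by the energy of the deviation from the optimal feedback.

\begin{theorem}\label{thm:regret}
For a policy~\eqref{eq:policy}, the following holds on $\St$ with failure probability $\delta$. For all $n\ge1$,
\[
\Reg_n\le C\sum_{t<n}\|u(t)-L_\star x(t)\|^2+Cn^{1/2}\ell_n^{1+2/\alpha}.
\]
\end{theorem}

The proof sums~\eqref{eq:square} along both trajectories and subtracts. The terms that are quadratic in the noise cancel, and one martingale remains.

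\subsection{Identification Bound}

Fix $\gamma>1$, and call $\lfloor\gamma^m\rfloor$, $m=0,1,\dots$, the \emph{update times}. Let $\nu_t=t^{-1/2}\log^2t$, so that $\lambda_n=n\nu_n$. Suppose that for $t\ge\gamma$,
\begin{equation}\label{eq:level}
\lambda_{\min}\big(\E[v(t)v(t)']\big)\ge c\nu_t,\qquad\|v(t)\|^2\le C\nu_t .
\end{equation}

\begin{theorem}\label{thm:ident}
Assume~\eqref{eq:level}, and let the gain change only at update times. There is a constant $C_1$ such that the following holds on $\St$ with failure probability $\delta$. For all $n\ge C_1\log(1/\delta)$,
\[
\|\est_n-\theta_0\|^2\le C\left(\frac{\ell_n}{\lambda_n}+\frac{\ell_n^{2b+2/\alpha}}{\lambda_n^2}\right).
\]
The constants depend on $\theta_0$ only through $\kappa$ and the dimensions.
\end{theorem}

The tail exponent affects only the second term, and $\sum_{n\ge2}\lambda_n^{-2}$ is finite. The bound is also valid after only $O(\log(1/\delta))$ steps. It can therefore be summed over time directly, without a separate study of the transient phase.

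\section{Perturbed Greedy Regulator}\label{sec:greedy}

We now recall the regulator of~\cite{FTM}. For $t\ge1$, let $\tau(t)$ be the last update time not exceeding $t$.

\begin{algo}\label{alg}
Start with a stabilizing gain $L_0$. At each update time $t$, set $L_t=L(\est_t)$. At other times, or if $\est_t$ is not stabilizable, keep the previous gain. Apply the input~\eqref{eq:policy}, where for $m\ge1$ and $\gamma^m\le t<\gamma^{m+1}$,
\[
\lambda_{\min}\big(\E[v(t)v(t)']\big)\ge\underline C\,m^2\gamma^{-m/2},\qquad
\|v(t)\|^2\le\overline C\,m^2\gamma^{-m/2},
\]
with fixed constants $\underline C,\overline C>0$.
\end{algo}

In this range, $m\log\gamma\le\log t\le2m\log\gamma$, so~\eqref{eq:level} holds. The estimate held by the algorithm at time $n$ is $\est_{\tau(n)}$. The main result follows.

\begin{theorem}\label{thm:main}
Let $d=2b-1=1\vee(2/\alpha-1)$. For Algorithm~\ref{alg}, there is a constant $C_0$ such that the following holds on $\St$ with failure probability $\delta$. For all $n\ge C_0\log^{2+4/\alpha}(1/\delta)$,
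\begin{align}
\Reg_n&\le Cn^{1/2}\big(\log^2n+\ell_n^{d+2/\alpha}\big)\le 2Cn^{1/2}\log^{2\vee(4/\alpha)}(n/\delta),\label{eq:mainreg}\\
\|\est_{\tau(n)}-\theta_0\|^2&\le C\,\frac{\log^{d}(n/\delta)}{n^{1/2}\log^2n}.\label{eq:mainid}
\end{align}
\end{theorem}

The right side of~\eqref{eq:mainreg} is the regret bound of~\cite[Theorem~3]{FTM}, for every $\alpha$. The threshold there has an additional factor $\log\log(1/\delta)$, which is not needed.

\begin{remark}
The proof uses the rule $L_t=L(\est_{\tau(t)})$ only when the estimate lies in a fixed neighborhood of $\theta_0$. So it also covers versions of the algorithm that confine the estimate to such a neighborhood. If the neighborhood is small and contains the initial estimate, then all matrices $A_0+B_0L_t$ contract the norm $\|K_\star^{1/2}x\|$ by a common factor. In that case $\PP(\St)=1$ for a suitable $\kappa$.
\end{remark}

\subsection{Dependence on the Failure Probability}

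The learning rate stated in~\cite[Theorem~3]{FTM} is
\begin{equation}\label{eq:printed}
\|\est_{\tau(n)}-\theta_0\|^2\le Cn^{-1/2}\ell_n^{2/\alpha-1}
\quad\text{for all } n\ge C_0\log^{2+4/\alpha}(1/\delta)\log\log(1/\delta).
\end{equation}
For $\alpha\le1$, the bound~\eqref{eq:mainid} is stronger by a factor $\log^2n$. For $\alpha>1$, it gives the inequality in~\eqref{eq:printed} whenever $\ell_n^{1-1/\alpha}\le C\log n$. This covers all $n\ge1/\delta$ past the threshold, and it covers the whole range if the constant may depend on $\delta$.

The argument in~\cite{FTM} arrives at the bound $C\ell_n^{1+2/\alpha}/\lambda_n$, which yields~\eqref{eq:printed} only if $\log n$ is comparable to $\ell_n$. The bound~\eqref{eq:mainid} improves on that one for every $\alpha$. The remaining case of~\eqref{eq:printed} cannot be proved, because it is false.

\begin{proposition}\label{prop:false}
For every $1<\alpha<\infty$, there is a scalar system satisfying both assumptions for which no constants $C_0,C$ make~\eqref{eq:printed} hold with probability $1-\delta$ for all small $\delta$. This is so for Algorithm~\ref{alg}, and also when its gains are clipped to an interval $[-g,g]$, $g>0$, in which case $\PP(\St)=1$.
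\end{proposition}

In the example, the squared error reaches the order given in~\eqref{eq:mainid} with probability greater than $\delta$. The proposition plays no part in the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}

We derived the regret and learning guarantees of the perturbed greedy regulator (Theorem~\ref{thm:main}) from a completed square (Theorem~\ref{thm:regret}) and a direction-by-direction study of least squares (Theorem~\ref{thm:ident}). The scalar approach also gives smaller logarithmic factors and corrects the dependence of the learning rate on $\delta$.

As in~\cite{FTM}, stability is a hypothesis, and the constants are not explicit. It would be of interest to carry the argument over to gains that change at every step, and to the logarithmic regret available under side information.

\appendix
\section{Proofs}

\subsection{A Scalar Inequality}

Write $\E_{t-1}$ for the conditional expectation given $\F_{t-1}$.

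\begin{lemma}\label{lem:basic}
Let $X_t$ and $Y_t\ge0$ be $\F_t$-measurable, with $\E_{t-1}[X_t^2e^{Y_t}]<\infty$. Put $m_t=\E_{t-1}[X_t+X_t^2e^{Y_t}]$. For $s>0$,
\[
\PP\Big(X_t\le Y_t\text{ for all }t\le n,\ \text{ and }\ \sum_{t=1}^n(X_t-m_t)\ge s\Big)\le e^{-s}.
\]
\end{lemma}

\begin{proof}
For $y\ge0$, Taylor's formula gives $e^x\mathbf 1\{x\le y\}\le1+x+x^2e^y$. So $e^{X_t-m_t}\mathbf 1\{X_t\le Y_t\}$ has conditional mean at most $e^{-m_t}(1+m_t)\le1$. Apply Markov's inequality to the product of these variables.
\end{proof}

Uniformity in time will always come from the union bound
\begin{equation}\label{eq:union}
\sum_{n\ge1}e^{-3\ell_n}=\delta^3\sum_{n\ge1}n^{-3}\le\delta/6 .
\end{equation}
By Assumption~\ref{as:noise}, $\PP(\|w(t)\|>C\ell_t^{1/\alpha})\le e^{-3\ell_t}$ for a large $C$. Remove these events from $\St$, and call the remainder $\G$. Then $\PP(\St\setminus\G)\le\delta/6$. By Definition~\ref{def:stable}, on $\G$ we have
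\[
\|w(t)\|\vee\|z(t)\|\le W_n:=C\ell_n^{1/\alpha}\qquad\text{for all }t\le n .
\]

\begin{lemma}\label{lem:noise}
Fix $n\ge1$ and $k,\eta,H>0$. Let $h(t)$ be $\F_{t-1}$-measurable vectors with $\|h(t)\|\le H$ on $\G$, for $t\le n$. On $\G$, with failure probability $e^{-k\ell_n}$,
\[
\sum_{t=1}^nh(t)'w(t)\le\eta\sum_{t=1}^n\|h(t)\|^2+Ck\big(\ell_n/\eta+H\ell_n^b\big).
\]
\end{lemma}

\begin{proof}
Let $a=\alpha\wedge1$. The tail bound provides $c_*,C_*>0$ with $\E[\|w(t)\|^2e^{c_*\|w(t)\|^a}]\le C_*$ for all $t$. Define $\mu$, $X_t$, and $Y_t$ by
\[
1/\mu=C_*/\eta+HW_n^{1-a}/c_*,\qquad X_t=\mu h(t)'w(t),\qquad Y_t=c_*\|w(t)\|^a .
\]
On $\G$, we have $X_t\le\mu HW_n^{1-a}\|w(t)\|^a\le Y_t$. Also, $m_t\le C_*\mu^2\|h(t)\|^2\le\mu\eta\|h(t)\|^2$. Apply Lemma~\ref{lem:basic} with $s=k\ell_n$, divide by $\mu$, and note that $\ell_nW_n^{1-a}\le C\ell_n^b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

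Let $\tilde u(t)=u(t)-L_\star x(t)$. Apply~\eqref{eq:square} with $\theta_0$ and $K_\star$, substitute $A_0x(t)+B_0u(t)=x(t+1)-w(t+1)$, and sum over $t$:
\[
\sum_{t<n}c_t=\sum_{t<n}\tilde u(t)'M_\star\tilde u(t)+x(0)'K_\star x(0)-x(n)'K_\star x(n)+\sum_{t=1}^n\big(2x(t)-w(t)\big)'K_\star w(t).
\]
The same identity holds for the optimal trajectory, with $\tilde u=0$. Subtracting it and dropping the term $-x(n)'K_\star x(n)$, we get
\[
\Reg_n\le\sum_{t<n}\tilde u(t)'M_\star\tilde u(t)+x^\star(n)'K_\star x^\star(n)+\sum_{t=1}^nh(t)'w(t),
\]
where $h(t)=2K_\star(x(t)-x^\star(t))$. This vector is $\F_{t-1}$-measurable, since $w(t)$ cancels in the difference.

As $D_\star$ is a contraction, on $\G$ both $\|x^\star(t)\|$ and $\|h(t)\|$ are at most $CW_n$ for $t\le n$. Lemma~\ref{lem:noise}, with $k=3$ and $\eta=n^{-1/2}$, bounds the last two terms by
\[
C\big(n^{1/2}W_n^2+n^{1/2}\ell_n+W_n\ell_n^b\big)\le Cn^{1/2}\ell_n^{1+2/\alpha}.
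\]
By~\eqref{eq:union}, this holds on $\G$ for all $n$, with failure probability $\delta/6$.\qed

\subsection{Proof of Theorem~\ref{thm:ident}}

For $\Delta=[\Delta_1,\Delta_2]\in\R^{p\times q}$ with $\|\Delta\|=1$, partitioned like $\theta_0$, define
\[
U(\Delta)=\sum_{t<n}w(t+1)'\Delta z(t),\qquad V(\Delta)=\sum_{t<n}\|\Delta z(t)\|^2 .
\]

\begin{lemma}\label{lem:excite}
Fix $\Delta$ and $n\ge C$. On $\St$, with failure probability $e^{-cn}$, we have $V(\Delta)\ge c\lambda_n$. The constants do not depend on $\Delta$.
\end{lemma}

\begin{proof}
Let $T$ be the set of $t\in[\gamma,n)$ that are not update times and satisfy $\lambda_{\min}(\E[w(t)w(t)'])\ge\sigma_0/2$. These eigenvalues are bounded above and average at least $\sigma_0$, and there are $O(\log n)$ update times before $n$. So $|T|\ge cn$.

For $t\in T$, the gain $L_t=L_{t-1}$ is $\F_{t-1}$-measurable. Hence so are $F_t=\Delta_1+\Delta_2L_t$ and $f(t)=F_t\theta_0z(t-1)$. We have
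\[
\Delta z(t)=f(t)+F_tw(t)+\Delta_2v(t),
\]
and the three summands are conditionally orthogonal. Put
\[
\rho_t=\|f(t)\|^2+\|F_t\|^2+\nu_t\|\Delta_2\|^2>0,\qquad Z_t=\|\Delta z(t)\|^2/\rho_t .
\]
By~\eqref{eq:level}, the choice of $T$, and the bounded fourth moments of the noise, $\E_{t-1}Z_t\ge c_2$ and $\E_{t-1}Z_t^2\le C_2$ for some constants $c_2,C_2>0$.

Let $\mu=c_2/(2C_2)$. In Lemma~\ref{lem:basic}, take $Y_t=0$, with $X_t=-\mu Z_t$ for $t\in T$ and $X_t=0$ otherwise. Then $m_t\le-\mu c_2/2$ for $t\in T$. The choice $s=\mu c_2|T|/4$ gives $\sum_{t\in T}Z_t\ge c_2|T|/4$, with probability at least $1-e^{-cn}$.

Finally, on $\St$ we have $1\le\|\Delta_1\|+\|\Delta_2\|\le\|F_t\|+(1+\kappa)\|\Delta_2\|$. Since $\nu_t$ is bounded, positive for $t\ge2$, and eventually decreasing, this gives $\rho_t\ge c\nu_n$ for $t\in T$. Therefore $V(\Delta)\ge\sum_{t\in T}\rho_tZ_t\ge cn\nu_n$.
\end{proof}

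Choose a net of mesh $1/(2nW_n^2)$ in the unit sphere of $\R^{p\times q}$. By comparing volumes, it can be taken to have at most $(1+4nW_n^2)^{pq}\le e^{k\ell_n}$ points, for a constant $k$. At each net point $\Delta$, apply Lemma~\ref{lem:excite}. Apply also Lemma~\ref{lem:noise}, with $k+3$ in place of $k$, and with $h(t)=\Delta z(t-1)$, $H=W_n$, $\eta=(\ell_n/\lambda_n)^{1/2}$. If $C_1$ is large, then $n\ge C_1\log(1/\delta)$ implies $cn\ge(k+3)\ell_n$ and $c\lambda_n\ge2$. So on $\G$, with failure probability $2e^{-3\ell_n}$, every net point satisfies
\begin{equation}\label{eq:net}
V(\Delta)\ge c\lambda_n\ge2,\qquad U(\Delta)\le\eta V(\Delta)+C\big(\ell_n/\eta+\ell_n^{b+1/\alpha}\big).
\end{equation}

Write $\est_n-\theta_0=\varepsilon\Gamma$, with $\varepsilon\ge0$ and $\|\Gamma\|=1$. The least squares loss has zero derivative at $\est_n$ in the direction $\Gamma$, which says that $\varepsilon V(\Gamma)=U(\Gamma)$. On $\G$, the functions $U$ and $V$ are $2nW_n^2$-Lipschitz on the sphere. Hence the net point $\Delta$ nearest to $\Gamma$ satisfies
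\[
\varepsilon V(\Delta)/2\le\varepsilon\big(V(\Delta)-1\big)\le U(\Delta)+1 .
\]
Dividing by $V(\Delta)$ and using~\eqref{eq:net}, we obtain
\[
\varepsilon\le C\big((\ell_n/\lambda_n)^{1/2}+\ell_n^{b+1/\alpha}/\lambda_n\big).
\]
By~\eqref{eq:union}, this holds on $\G$ for all $n\ge C_1\log(1/\delta)$, with failure probability $\delta/3$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first check that $L(\cdot)$ is smooth near $\theta_0$. By~\eqref{eq:square}, $\Psi_\theta(K)$ is the value of $Q+L'RL+(A+BL)'K(A+BL)$ at the minimizing $L$, where the derivative in $L$ vanishes. So the derivative of $K-\Psi_\theta(K)$ in the symmetric matrix $K$, at $(\theta_0,K_\star)$, is $X\mapsto X-D_\star'XD_\star$. This map is injective because $D_\star^j\to0$. The implicit function theorem gives a smooth positive definite solution of $K=\Psi_\theta(K)$ for $\theta$ near $\theta_0$. Such $\theta$ are stabilized by $L_\star$, so this solution is $K(\theta)$, and $L(\theta)$ is smooth as well. Consequently, on $\St$,
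\begin{equation}\label{eq:lip}
\|L_t-L_\star\|\le C\|\est_{\tau(t)}-\theta_0\|\qquad\text{for all }t\ge1 .
\end{equation}
Indeed, this follows from smoothness when the estimate is near $\theta_0$, and from $\|L_t\|\le\kappa$ when it is not.

The conclusions of Theorems~\ref{thm:regret} and~\ref{thm:ident} and the event $\G$ hold together on $\St$, with failure probability $\delta/6+\delta/3+\delta/6<\delta$. The rest of the argument is deterministic. Since $t/(2\gamma)\le\tau(t)\le t$, Theorem~\ref{thm:ident} gives
\begin{equation}\label{eq:held}
\|\est_{\tau(t)}-\theta_0\|^2\le C\big(\ell_t/\lambda_t+\ell_t^{2b+2/\alpha}/\lambda_t^2\big)
\qquad\text{for }t\ge t_1:=2\gamma C_1\log(1/\delta).
\end{equation}
If $C_0$ is large, then $n\ge C_0\log^{2+4/\alpha}(1/\delta)$ implies $n\ge t_1\vee3$ and $\ell_n^{1+2/\alpha}\le n^{1/2}$. Hence $\ell_n^{2b+2/\alpha}\le n^{1/2}\ell_n^d$, and~\eqref{eq:held} at $t=n$ yields~\eqref{eq:mainid}.

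Next, use $\|L_t\|\le\kappa$ before time $t_1$, and~\eqref{eq:lip} with~\eqref{eq:held} afterwards. Since $\sum_{t=2}^n\lambda_t^{-1}\le Cn^{1/2}$ and $\sum_{t\ge2}\lambda_t^{-2}<\infty$,
\[
\sum_{t<n}\|L_t-L_\star\|^2\le C\big(t_1+n^{1/2}\ell_n+\ell_n^{2b+2/\alpha}\big)\le Cn^{1/2}\ell_n^d .
\]
Together with~\eqref{eq:level}, this gives
\[
\sum_{t<n}\|u(t)-L_\star x(t)\|^2\le2W_n^2\sum_{t<n}\|L_t-L_\star\|^2+2\sum_{t<n}\|v(t)\|^2
\le Cn^{1/2}\big(\ell_n^{d+2/\alpha}+\log^2n\big).
\]
As $d\ge1$, Theorem~\ref{thm:regret} gives the first inequality in~\eqref{eq:mainreg}. The second holds because $d+2/\alpha=(1+2/\alpha)\vee(4/\alpha-1)\le2\vee(4/\alpha)$.\qed

\subsection{Proof of Proposition~\ref{prop:false}}

We use the standard two-point change of measure. Take $p=r=1$, $Q=R=1$, $\theta_0=[0,0]$, $x(0)=0$, and $L_0=0$. Let the noise be i.i.d.\ with density proportional to $\exp(-w^j)$, for an even integer $j\ge\alpha$. It satisfies Assumption~\ref{as:noise} with exponent $\alpha$, and also with exponent $2$.

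First let the gains be clipped to $[-g,g]$. Let $\PP_\xi$ be the law of the states and perturbations when the true parameter is $[0,\xi]$, where $0\le\xi\le1\wedge(2g)^{-1}$. Then $|\xi L_t|\le1/2$, so $\St$ is certain, with $\kappa$ independent of $\xi$.

If $|A|\le1/2$, then $K=K(\theta)\le4/3$, and so $|L(\theta)|=|AB|K/(1+B^2K)\le|A|$. With the clipping, this gives $|L_t|\le C\|\est_{\tau(t)}-[0,\xi]\|$. Now apply Theorem~\ref{thm:ident} and the bound on $\G$, with exponent $2$ and failure probability $0.1$. With $\PP_\xi$-probability at least $0.9$, for all $n\ge C$,
\begin{equation}\label{eq:three}
\|\est_n-[0,\xi]\|^2\le\frac{C\log n}{\lambda_n},\qquad
\max_{t<n}u(t)^2\le C\log n,\qquad
\sum_{t<n}u(t)^2\le C\lambda_n,
\end{equation}
where $C$ does not depend on $\xi$. The third bound follows from the first, which gives $\sum_{t<n}L_t^2\le Cn^{1/2}$, together with $x(t)^2\le C\log n$ and~\eqref{eq:level}.

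Let $n$ be a large update time. Put $k=n^{1/7}$ and $\xi^2=c_1k/\lambda_n$, for a small constant $c_1$. Let $E$ be the event that~\eqref{eq:three} holds at this $n$. On $E$, we have $\|\est_n\|\ge\xi/2$, and $|\xi u(t)|\le1$ for $t<n$.

Obtain $\widetilde\PP$ from $\PP_\xi$ by removing the term $\xi u(t)$ from the dynamics, starting at the first $t$ with $|\xi u(t)|>1$ or $\sum_{i\le t}u(i)^2>C\lambda_n$. Then $\widetilde\PP(E)=\PP_\xi(E)\ge1/2$. For $|h|\le1$, the relative entropy of $w+h$ with respect to $w$ is $\E[(w+h)^j-w^j]\le Ch^2$, because odd moments vanish. By the chain rule, the relative entropy of $\widetilde\PP$ with respect to $\PP_0$ up to time $n$ is at most $C\xi^2\lambda_n=Cc_1k$. The data processing inequality for the event $E$ then gives
\[
\tfrac12\log\big(1/\PP_0(E)\big)\le Cc_1k+\log2 .
\]
So $\PP_0(E)>\delta:=e^{-k}$, if $c_1$ is small and $n$ is large. Since $2+4/\alpha<6$, the time $n=k^7$ eventually exceeds the threshold in~\eqref{eq:printed}. On $E$, the squared error is at least $c_1k/(4\lambda_n)$. This eventually exceeds $Cn^{-1/2}\ell_n^{2/\alpha-1}$, because $\ell_n/k\to1$ and $2/\alpha-1<1$. Thus~\eqref{eq:printed} fails for the clipped algorithm.

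Finally, suppose that~\eqref{eq:printed} holds for the unclipped algorithm at $\theta_0$. Its gains then tend to zero with probability at least $0.95$. So we may choose $g$ such that, with $\PP_0$-probability at least $0.9$, clipping never occurs. When~\eqref{eq:three} holds for all $n\ge C$, no clipping occurs after a fixed time $N$ that is independent of $\xi$. By Scheff\'e's lemma, the law of the first $N$ steps under $\PP_\xi$ converges in total variation to that under $\PP_0$ as $\xi\to0$. We may therefore add to $E$ the requirement that no clipping occurs up to time $n$, and still have $\PP_\xi(E)\ge1/2$. The two algorithms agree on this event, so the argument above gives a contradiction.\qed

\begin{thebibliography}{99}
\small

\bibitem{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{COLT}, 2011.

\bibitem{FTM} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Input perturbations for adaptive control and learning,'' \emph{Automatica}, vol.~117, 2020. arXiv:1811.04258.

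\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.

\bibitem{MTR} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{NeurIPS}, 2019. arXiv:1902.07826.

\bibitem{Dean} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu, ``Regret bounds for robust adaptive control of the linear quadratic regulator,'' in \emph{NeurIPS}, 2018.

\bibitem{SF} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{ICML}, 2020. arXiv:2001.09576.

\bibitem{JP} Y.~Jedra and A.~Proutiere, ``Minimal expected regret in linear quadratic control,'' in \emph{AISTATS}, 2022. arXiv:2109.14429.

\bibitem{LM} Y.~Lu and Y.~Mo, ``Almost surely $\sqrt T$ regret bound for adaptive LQR,'' arXiv:2301.05537, 2023.

\bibitem{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.

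\bibitem{VZL} L.~Vignola, M.~Zeilinger, and B.~D. Lee, ``Polylogarithmic regret via certainty equivalence in degenerate LQR,'' arXiv:2611.21927, 2026.

\bibitem{Fr} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, vol.~3, pp.~100--118, 1975.

\bibitem{Fan} X.~Fan, ``Deviation inequalities for martingales with applications to linear regressions and weak invariance principles,'' arXiv:1504.03667, 2015.

\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{COLT}, 2015.

\bibitem{ZT} I.~Ziemann and S.~Tu, ``Learning with little mixing,'' in \emph{NeurIPS}, 2022.

\bibitem{Ol} R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probability Theory and Related Fields}, vol.~166, 2016.

\bibitem{As} K.~J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

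\bibitem{De} D.~F. Delchamps, ``Analytic feedback control and the algebraic Riccati equation,'' \emph{IEEE Transactions on Automatic Control}, vol.~29, 1984.

\bibitem{Ku} V.~Ku\v cera, ``The discrete Riccati equation of optimal control,'' \emph{Kybernetika}, vol.~8, 1972.

\end{thebibliography}
\end{document}
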